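# On Sufficiency of the Kuhn–Tucker Conditions under Inexact Local Invexity

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $C\subset E^n$ be open, let $f_0,f_1,\dots,f_m$ be continuously differentiable on $C$, and write $f=(f_1,\dots,f_m)$. We study the problem

$$\text{minimize } f_0(x)\quad\text{on}\quad F=\{x\in C: f(x)\le 0\}. \tag{1.1}$$

A point $x_0\in F$ is a *Kuhn–Tucker point* if, for some $v\in E^m$,

$$\nabla f_0(x_0)+\sum_{i=1}^m v_i\nabla f_i(x_0)=0,\qquad v\cdot f(x_0)=0,\qquad v\ge0. \tag{1.2}$$

Hanson [1, Theorem 2.1] proved that such a point is a global minimizer if the functions are *invex* with a common kernel $\eta$, that is, if

$$f_i(x)-f_i(u)\ge\eta(x,u)\cdot\nabla f_i(u)\qquad(x,u\in C;\ i=0,\dots,m). \tag{1.3}$$

The exact inequality is well understood. One function is invex precisely when its stationary points are global minimizers [2, 3], and there is a corresponding criterion for a family [4]. Martin [5] weakened (1.3) to a condition equivalent to the optimality of all Kuhn–Tucker points. His condition still requires an exact inequality for every feasible pair, however distant. Kernels that meet such requirements are hard to exhibit; see [6] for recent constructions.

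Two kinds of relaxation have been studied. The first admits an error term. Jeyakumar [7] does this, but his sufficiency theorem requires the errors to be compensated in the Lagrangian. For the special kernel $x-u$, an error of order higher than two can be removed [8]. The second passes from local to global optimality, by mountain pass arguments [9, 10] or by planar geometry [11]. There the stationary points are assumed, or first shown, to be at least local minimizers.

We shall make both relaxations together. Only for nearby points $x,u$ do we ask for a vector $\eta$ such that

$$f_i(x)-f_i(u)\ge\eta\cdot\nabla f_i(u)-e\qquad(i=0,\dots,m), \tag{1.4}$$

and nothing compensates the error $e$. Hanson's argument then gives only approximate local optimality. Nevertheless, *if $F$ is compact and connected, and (1.4) holds for all sufficiently close pairs in a neighborhood of $F$ with bounded $\eta$ and*

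$$e=\exp(-|x-u|^{-n}),$$

*then every Kuhn–Tucker point is an exact global minimizer. The exponent $n$ cannot be replaced by any smaller number.* No constraint qualification is needed.

More generally, let $|\eta|=O(M(|x-u|))$ and $e=O(\varepsilon(|x-u|))$, where $M$ and $\varepsilon$ satisfy the monotonicity and normalization conditions of Section 2. We prove that sufficiency holds for all such problems with compact connected $F$ if and only if

$$J(M,\varepsilon)=\int_0^1\frac{\log(1/\varepsilon(r))}{\log(M(r)/r)}\,r^{n-1}\,dr=\infty. \tag{1.5}$$

For twice continuously differentiable functions we also obtain a pointwise test for the existence of the kernel, with a sharp threshold that again depends on $n$.

Hanson needed neither continuous gradients nor topological assumptions. Under our assumptions his theorem, with an arbitrary kernel, is a special case of Theorem 2.1. Compactness and connectedness cannot be omitted once the inequality is only local.

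## 2. SUFFICIENCY

Put $f_i^+=\max(f_i,0)$. In the spirit of [5], we work with the following consequence of (1.4):

$$
\begin{aligned}
f_0(x)-f_0(u)&\ge\eta\cdot\nabla f_0(u)-e,\\
f_i^+(x)-f_i(u)&\ge\eta\cdot\nabla f_i(u)-e\quad\text{for those } i\ge1\text{ with } f_i(u)\ge0.
\end{aligned}\tag{2.1}
$$

Call a sequence of triples of positive numbers $(r_k,M_k,e_k)$, $k\ge1$, *admissible* if

$$r_{k+1}\le r_k\le M_k,\qquad \frac{e_{k+1}}{r_{k+1}}\le\frac{e_k}{2M_k},\qquad\sum_k r_k^n=\infty. \tag{2.2}$$

**THEOREM 2.1.** *Let $F$ be compact, let $U\subset C$ be a neighborhood of $F$, and let $(r_k,M_k,e_k)$ be admissible. Suppose that, for every $k$ and all $x,u\in U$ with $|x-u|\le r_k$, the system (2.1) with $e=e_k$ has a solution with $|\eta|\le M_k$. Then every Kuhn–Tucker point minimizes $f_0$ on the connected component of $F$ that contains it. In particular, if $F$ is connected, it is a global minimizer.*

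The proof shows that a non-optimal Kuhn–Tucker point would force disjoint balls of infinite total volume into a bounded set. It uses an exact penalty function [12], the usual mountain pass deformation, and a perturbation of Ekeland's type [13]. Counting volume over successive levels is reminiscent of Domar's argument for subharmonic functions [14].

*Proof.* Suppose that $x_0$ satisfies (1.2), that $y$ lies in the same component of $F$, and that $f_0(y)<f_0(x_0)$. Put $t_k=e_k/M_k$. By induction from (2.2),

$$e_j/r_j\le2^{k-j}t_k,\qquad e_j\le 2^{k-j}e_k\qquad(j>k). \tag{2.3}$$

*Step 1: A penalty function.* Choose $\delta>0$ such that $V=\{x:\operatorname{dist}(x,F)\le2\delta\}\subset U$, and let $\alpha=\max_Ff_0$. Define

$$P=f_0+\mu\sum_{i=1}^mf_i^+,$$

where $\mu\ge\max_i v_i$ is so large that $P>\alpha$ on the compact set $\{\delta\le\operatorname{dist}(x,F)\le2\delta\}$. For $b\le\alpha$ the set $V_b=\{x\in V:P(x)\le b\}$ is compact, and all its points are at distance less than $\delta$ from $F$.

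Let $D(u)$ be the set of vectors $\nabla f_0(u)+\sum w_i\nabla f_i(u)$, where $w_i=\mu$ if $f_i(u)>0$, $w_i\in[0,\mu]$ if $f_i(u)=0$, and $w_i=0$ otherwise. The directional derivative of $P$ is $P'(u;d)=\max_{\xi\in D(u)}\xi\cdot d$. It is sublinear in $d$ and upper semicontinuous in $u$. Put

$$\sigma(u)=\min_{\xi\in D(u)}|\xi|=-\min_{|d|\le1}P'(u;d).$$

Then $\sigma(x_0)=0$ by (1.2).

In each of the three cases defining $w_i$, a solution of (2.1) satisfies

$$w_i\,\eta\cdot\nabla f_i(u)\le\mu\bigl(f_i^+(x)-f_i^+(u)\bigr)+\mu e.$$

Adding the inequality for $f_0$ gives $P(u)-P(x)\le|\eta|\sigma(u)+(1+m\mu)e$. Thus, with $B=2+m\mu$,

$$x,u\in V,\quad|x-u|\le r_k/2,\quad\sigma(u)\le t_k\quad\Longrightarrow\quad P(u)-P(x)\le Be_k. \tag{2.4}$$

The rest of the proof uses (2.1) only through (2.4).

*Step 2: A stationary point at the top of a connected set.* Let $\beta$ be the infimum of the numbers $b\le\alpha$ for which $x_0$ and $y$ lie in one component of $V_b$; the number $\alpha$ is one of them. A decreasing intersection of compact connected sets is connected. Hence there is a compact connected set $\Gamma\subset V_\beta$ containing both points, and $\beta\ge P(x_0)>P(y)$.

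We claim that some $z\in\Gamma$ has $P(z)=\beta$ and $\sigma(z)=0$. If $\beta=P(x_0)$, take $z=x_0$. Otherwise the compact set $T=\Gamma\cap\{P=\beta\}$ contains neither $x_0$ nor $y$. Suppose that $\sigma>0$ on $T$. Then $T$ is covered by finitely many open sets $O_j\subset V\setminus\{x_0,y\}$, with vectors $d_j$ such that $P'(\cdot\,;d_j)\le-1$ on $O_j$. Take continuous functions $\chi_j\ge0$, compactly supported in $O_j$, whose sum is positive on $T$, and put $X=\sum\chi_jd_j$.

For sufficiently small $s>0$, the segment from $x$ to $x+sX(x)$ lies in $O_j$ whenever $\chi_j(x)>0$. By sublinearity,

$$P(x+sX(x))\le P(x)-s\sum_j\chi_j(x)<\beta\qquad(x\in\Gamma).$$

So $x\mapsto x+sX(x)$ carries $\Gamma$ onto a compact connected subset of some $V_b$ with $b<\beta$, and it fixes $x_0$ and $y$. This contradicts the definition of $\beta$ and proves the claim.

*Step 3: Nearly stationary points at every scale.* Put $h=\beta-P$, so that $h\ge0$ on $\Gamma$, $h(z)=0$ and $h(y)>0$. Fix $0<\theta\le1/8$ with $\theta r_1\le\delta$. The function

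$$G_k(w)=\max_{|x-w|\le\theta r_k}h(x)$$

is continuous on $\Gamma$. By (2.4), $G_k(z)\le Be_k$, whereas $G_k(y)\ge h(y)>2Be_k$ for all large $k$. For these $k$, connectedness gives $z_k\in\Gamma$ with $G_k(z_k)=2Be_k$. Choose $y_k$ with

$$|y_k-z_k|\le\theta r_k,\qquad h(y_k)=2Be_k.$$

Let $u_k$ maximize

$$h(x)-\frac{3Be_k}{\theta r_k}|x-z_k|$$

on the ball $|x-z_k|\le\theta r_k$. This function is nonnegative at the center and negative on the boundary, so $u_k$ is an interior point. Consequently

$$\sigma(u_k)\le\frac{3Be_k}{\theta r_k},\qquad h(u_k)\le2Be_k,\qquad|u_k-y_k|\le r_k/4. \tag{2.5}$$

*Step 4: Separation.* Fix an integer $p\ge2$ with $2^p\ge3B/\theta$. Let $k$ be large and $j\ge k+p$. By (2.3) and (2.5), $\sigma(u_j)\le t_k$ and

$$P(u_j)-P(y_k)=h(y_k)-h(u_j)\ge2Be_k-\tfrac12Be_k>Be_k.$$

Therefore $|y_k-u_j|>r_k/2$ by (2.4), and $|y_k-y_j|>r_k/4$ by (2.5).

As $k$ runs through the large multiples of $p$, the balls with centers $y_k$ and radii $r_k/8$ are thus disjoint. They lie in a bounded set, so $\sum_kr_{pk}^n<\infty$. Since $r_k$ is nonincreasing, $\sum_kr_k^n<\infty$, contrary to (2.2). ∎

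Note that, for compact $F$, (1.3) implies the hypothesis however irregular the kernel may be. Take $U$ with compact closure in $C$, and let $e>0$. A vector that satisfies (1.3) at one pair satisfies (1.4) at all neighboring pairs. A finite cover of $\overline U\times\overline U$ gives $m(e)\ge1$ such that (1.4) is always solvable there with $|\eta|\le m(e)$. Now put

$$r_k=1,\qquad e_1=1,\qquad M_k=m(e_k),\qquad e_{k+1}=e_k/(2M_k).$$

We next let the bounds depend on the distance. A *pair of gauges* consists of nondecreasing functions $M:(0,1]\to(0,\infty)$ and $\varepsilon:(0,1]\to[0,1]$ such that $M(r)/r$ is nonincreasing and at least $2$. We use the convention $\log(1/0)=\infty$.

**THEOREM 2.2.** *Let $F$ be compact and connected, and let $(M,\varepsilon)$ be a pair of gauges with $J(M,\varepsilon)=\infty$. Suppose there are a neighborhood $U\subset C$ of $F$ and constants $K\ge1$, $0<d_0\le1$ such that, whenever $x,u\in U$ and $0<|x-u|\le d_0$, the system (2.1) is solvable with*

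$$|\eta|\le KM(|x-u|),\qquad e=K\varepsilon(|x-u|). \tag{2.6}$$

*Then every Kuhn–Tucker point is a global minimizer.*

*Proof.* For $j\ge0$ write

$$L_j=\log(1/\varepsilon(3^{-j})),\qquad\Lambda_j=\log(3^jM(3^{-j})),\qquad a_j=3^{-jn}/\Lambda_j.$$

We have $\log2\le\Lambda_j\le\Lambda_{j+1}\le\Lambda_j+\log3$. By monotonicity,

$$J(M,\varepsilon)=\infty\iff\sum_ja_jL_j=\infty. \tag{2.7}$$

If $\varepsilon$ vanishes somewhere, replace it by $\max(\varepsilon(r),\exp(-r^{-n-1}))$, for which the series still diverges. So we may assume that each $L_j$ is finite. Put $L_{-1}=0$. Since $a_{j+1}\le a_j/3$, changing the order of summation gives

$$\sum_ja_jL_j\le\tfrac32\sum_ja_j(L_j-L_{j-1}).$$

Let $A=2+\log_2K$. Define

$$N_j=\left\lfloor\frac{L_j-L_{j-1}}{2A\Lambda_j}\right\rfloor$$

if $3^{-j}\le d_0$ and $L_j\ge2\log(3^jK)$, and put $N_j=0$ otherwise. The rounding and the excluded indices remove only convergent series, so $\sum N_j3^{-jn}=\infty$.

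Let $(r_k)$ be the nonincreasing sequence in which $3^{-j}$ occurs $N_j$ times. Put

$$q_1=1,\qquad q_{k+1}=q_k\bigl(r_k/M(r_k)\bigr)^A,\qquad e_k=r_kq_k,\qquad M_k=KM(r_k).$$

Since $(M(r_k)/r_k)^{A-1}\ge2K$, the sequence $(r_k,M_k,e_k)$ is admissible. If $r_k=3^{-j}$, then

$$e_k\ge3^{-j}\exp\Bigl(-A\sum_{i\le j}N_i\Lambda_i\Bigr)\ge3^{-j}\exp(-L_j/2)\ge K\varepsilon(r_k).$$

Hence (2.6) supplies the solutions required in Theorem 2.1; for $x=u$ take $\eta=0$. ∎

For bounded kernels take $M\equiv2$. If $\varepsilon(r)=\exp(-r^{-s})$ with $s>0$, then $J=\infty$ exactly when $s\ge n$. For kernels with $|\eta|=O(|x-u|)$ take $M(r)=2r$. Condition (1.5) then says that $\log\varepsilon(|x|)$ is not integrable on the unit ball of $E^n$. Thus the error $\exp\bigl(-r^{-n}/(1+\log(1/r))\bigr)$ satisfies (1.5) for the second class of kernels but not for the first.

## 3. EXISTENCE OF THE KERNEL

Hanson [1, Section 3] asked for criteria that guarantee a common kernel. Second-order conditions for local invexity go back to Craven [15], and the use of convexity along curves appears in [16]. Because errors are now allowed, we can use curves whose curvature becomes unbounded near stationary points.

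Write $\nabla^2\phi\ge-c$ if the least eigenvalue of the Hessian is at least $-c$.

**LEMMA 3.1.** *Let $d=|x-u|>0$ and $t>0$, and let $\phi$ be of class $C^2$ near the closed ball of radius $2d$ about $u$. Suppose that $\nabla^2\phi\ge-|\nabla\phi|/(2d)$ at the points of this ball where $|\nabla\phi|>t$. Then*

$$\phi(u)-\phi(x)\le2d\max(|\nabla\phi(u)|,t).$$

*Proof.* The field $\nu=\nabla\phi/\max(|\nabla\phi|,t)$ is continuous, and $|\nu|\le1$. Given a continuous curve $\zeta$ from $[0,1]$ into the ball, solve

$$\ddot\gamma=2d\,\nu(\zeta),\qquad\gamma(0)=u,\qquad\gamma(1)=x.$$

Then $|\dot\gamma-(x-u)|\le d$. Hence $|\dot\gamma|\le2d$, and $\gamma$ stays in the ball. The map $\zeta\mapsto\gamma$ is continuous and compact, so by Schauder's theorem it has a fixed point $\gamma$.

Let $p=\nabla\phi(\gamma)\cdot\dot\gamma$. Wherever $p<-2dt$ we have $|\nabla\phi(\gamma)|>t$, and so

$$\dot p\ge-\frac{|\dot\gamma|^2}{2d}|\nabla\phi(\gamma)|+2d|\nabla\phi(\gamma)|\ge0.$$

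Thus $p\ge\min(p(0),-2dt)$ on $[0,1]$. Since $p(0)\ge-2d|\nabla\phi(u)|$, integration proves the lemma. ∎

**THEOREM 3.2.** *Let $f_0,\dots,f_m$ be of class $C^2$, and let $\rho:(0,\infty)\to(0,1]$ be nondecreasing with*

$$\int_0^1\rho(t)^n\,\frac{dt}{t}=\infty. \tag{3.1}$$

*Suppose that every convex combination $\phi$ of $f_0,\dots,f_m$ satisfies*

$$\nabla^2\phi\ge-\frac{|\nabla\phi|}{\rho(|\nabla\phi|)}\quad\text{at all points of $C$ where }\nabla\phi\ne0. \tag{3.2}$$

*Then for every open $U$ with compact closure in $C$ there is an admissible sequence such that (1.4) is solvable with $e=e_k$ and $|\eta|\le M_k$ whenever $x,u\in U$ and $|x-u|\le r_k$. Consequently, if $F$ is compact and connected, every Kuhn–Tucker point is a global minimizer.*

*Proof.* Choose $0<\theta\le1/2$ so that the closed $2\theta$-neighborhood of $U$ lies in $C$. Put

$$t_k=4^{-k},\qquad r_k=\theta\rho(t_k),\qquad M_k=2r_k,\qquad e_k=2r_kt_k.$$

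By (3.1) the sequence $(r_k,M_k,e_k)$ is admissible. Let $x,u\in U$ and $|x-u|\le r_k$. Lemma 3.1, applied to $\sum w_if_i$ with $t=t_k$, gives

$$\max_{|\eta|\le M_k}\ \sum_{i=0}^mw_i\bigl[f_i(x)-f_i(u)-\eta\cdot\nabla f_i(u)\bigr]\ge-e_k$$

for every $w$ in the unit simplex. By the minimax theorem, one $\eta$ serves for all $w$. This is (1.4). The last assertion follows from Theorem 2.1. ∎

For example, the right side of (3.2) may be

$$-K|\nabla\phi|\,\bigl[\log(3+1/|\nabla\phi|)\bigr]^{1/n},\qquad K\ge1. \tag{3.3}$$

The test covers problems that have no locally bounded exact kernel. Let $h$ be smooth, positive and nonincreasing on $(0,1)$, with $h(u/2)=4h(u)$ and $h=4^j$ on $[2^{-j},\frac32 2^{-j}]$ for $j\ge1$. Define an even function on $C=(-1,1)$ by $f_0(0)=0$ and $f_0'(u)=\exp(-h(u)\exp u)$ for $u>0$. Let $f_1=f_0-f_0(1/2)$. Then $f_0''\ge-|f_0'|\log(1/|f_0'|)$ away from $0$, so Theorem 3.2 applies. But at $u=\frac322^{-j}$ every kernel in (1.3) satisfies

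$$|\eta(0,u)|\ge f_0(u)/f_0'(u)\ge2^{-j-2}\exp(2^{j-2}),$$

as one sees by integrating $f_0'$ over $[2^{-j},\frac542^{-j}]$.

## 4. SHARPNESS

**THEOREM 4.1.** *Let $n\ge1$. In each of the following cases there is a problem (1.1) on $C=E^n$, with $m=1$ and $C^\infty$ data, which has the stated property and a Kuhn–Tucker point that is not a global minimizer. Its feasible set is compact and connected, and $\nabla f_1\neq0$ wherever $f_1=0$.*

*(a) Given a pair of gauges with $J(M,\varepsilon)<\infty$: for some $K$, the system (1.4) is solvable with the bounds (2.6) for all sufficiently close distinct $x,u\in E^n$.*

*(b) Given a nondecreasing $\rho:(0,\infty)\to(0,1]$ for which the integral in (3.1) converges: every convex combination of $f_0,f_1$ satisfies (3.2).*

In particular, the exponent $1/n$ in (3.3) cannot be increased.

*Proof.* We build a narrowing valley that rises to level zero inside a bounded region. It depends on integers $N_j$ and numbers $\lambda_j$, $j\ge0$, to be chosen later, with

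$$N_j\ge j+1,\qquad\sum_jN_j3^{-jn}<\infty,\qquad\lambda_0=1,\qquad0\le\lambda_{j+1}-\lambda_j\le2. \tag{4.1}$$

Let $\ell_0\ge\ell_1\ge\cdots$ list $3^{-j}$ exactly $N_j$ times, and put $g_k=\lambda_j$ when $\ell_k=3^{-j}$. In that case $k\ge j^2/2$, so

$$1/\ell_k\le3^{\sqrt{2k}},\qquad1\le g_k\le1+2\sqrt{2k}. \tag{4.2}$$

The letter $c$ will denote positive constants independent of $k$ and of the points considered.

*Step 1: A chain of cubes.* Take a power $Z$ of $3$ with $Z^n\ge\sum\ell_k^n$. We use Peano's ordering [17] of the $3^{nh}$ equal subcubes of $[0,Z]^n$. Write an integer in $[0,3^{nh})$ with $nh$ ternary digits. The digits in positions congruent to $i$ modulo $n$ give the ternary digits of the $i$th coordinate of its cube. A digit $d$ is replaced by $2-d$ when the earlier digits in positions not congruent to $i$ have odd sum.

This numbering is bijective and compatible with subdivision. Adding $1$ to the integer raises one digit and changes all later digits from $2$ to $0$. The coordinate belonging to the raised digit then moves by one step. For the other coordinates the change of parity cancels the change of digits. So consecutive cubes share a facet.

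Lay intervals of lengths $\ell_0^n,\ell_1^n,\dots$ end to end, starting at $0$. The one with index $k$ has the form $[b_k\ell_k^n,(b_k+1)\ell_k^n]$ with $b_k$ an integer. Let $Q_k$ be the cube of side $\ell_k$ numbered $b_k$. These cubes have disjoint interiors, and $Q_0=[0,1]^n$. The cube $Q_{k+1}$ follows the last subcube of $Q_k$ of side $\ell_{k+1}$, so one of its facets lies in a facet of $Q_k$. Call the center of that facet $p_{k+1}$, and let $p_0$ be the center of the facet $x_1=0$ of $Q_0$. Then $p_k$ and $p_{k+1}$ are interior points of different facets of $Q_k$.

*Step 2: A tube.* Join $p_k$ to $p_{k+1}$ through the interior of $Q_k$ by a smooth simple arc that is straight and perpendicular to the facets near its ends. Around the arc take the tube $T_k$ of normal discs of radius $2R$. Here $R$ is a smooth function of arc length, decreasing weakly from $\delta\ell_k$ to $\delta\ell_{k+1}$ and constant near the ends.

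On $T_k$ let $q\in[0,2]$ be the distance from the center of the normal disc, divided by $R$. Let $\tau$ be a smooth function of arc length, extended as a constant on each disc, which increases from $k$ to $k+1$. Its derivative is to be positive, equal to $1/\ell_k$ near $p_k$, and equal to $1/\ell_{k+1}$ near $p_{k+1}$. (If $n=1$, then $T_k=Q_k$ and $q=0$.)

Up to translation and scaling there are only finitely many possible configurations $(Q_k,p_k,p_{k+1},\ell_{k+1})$. Make the above choices once for each. A single small $\delta$ then makes every $T_k$ an embedded tube that meets $\partial Q_k$ only in its end discs, which lie inside the shared facets.

Attach at $p_0$ a straight tube $T_{-1}$ in $x_1\le0$, with $R=\delta$ and $\tau=x_1$, and put $\ell_{-1}=1$. The functions $\tau$ and $q^2$ are smooth on the union of the tubes. Let $S_k=T_k\cap\{q\le1\}$. By finiteness there is $\theta=3^{-s}$, with $s$ a positive integer independent of the choices in (4.1), such that the following holds.

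(∗) The closed $3\theta\ell_k$-neighborhood of $S_k$ lies in $T_{k-1}\cup T_k\cup T_{k+1}$, where $T_{-2}=\emptyset$. On a segment of length $d\le\theta\ell_k$ in this neighborhood, $\tau$ and $q$ vary by at most $\min(1/4,cd/\ell_k)$.

*Step 3: The function.* Fix a smooth function $a$ on $[0,\infty)$ such that $a(q)=q^2-1$ near $0$, $a'>0$ on $(0,1/4)$, $a'<0$ on $(1/4,1)$, $a$ is convex on $[1/2,\infty)$, and $a=0$ on $[1,\infty)$. The function $b=|a|+|a'|$ is positive on $[0,1)$. Compactness for $q\le3/4$ and convexity for $q\ge3/4$ give

$$a''\ge-cb,\qquad a(q)-a(\tilde q)\le cb(q)|q-\tilde q|\quad\text{if }|q-\tilde q|\le\tfrac14. \tag{4.3}$$

Let $g=1$ on $(-\infty,0]$. On $[k,k+1]$ interpolate $g$ from $g_k$ to $g_{k+1}$ by a fixed smooth monotone step that is constant near both ends. Put

$$H(\tau)=\exp\Bigl(-\int_0^\tau g\Bigr),$$

and let $\psi=H(\tau)a(q)$ on the tubes and $\psi=0$ elsewhere.

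On $T_k$, $k\ge0$, the derivatives of $\psi$ of order $i$ are bounded by $c_i\exp(-k)(g_k/\ell_k)^i$, which is summable in $k$ by (4.2). A partition of unity in $\tau$ therefore expresses $\psi$ as a series of smooth functions that converges locally uniformly with all derivatives. Thus $\psi\in C^\infty(E^n)$, and all its derivatives vanish outside $\bigcup S_k$.

Choose a smooth convex function $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega'>0$ on $(0,\infty)$. Define

$$W(x)=\int_0^{-x_1}\omega(t)\exp t\,dt+\sum_{i=1}^n\omega(x_i-Z)+\sum_{i=2}^n\omega(-x_i),\qquad\phi=\psi+W.$$

The function $W$ is convex, and it vanishes with all derivatives on $[0,Z]^n$. Since $\psi\ge-\max(1,\exp(-x_1))$, we have $\phi(x)\to\infty$ as $|x|\to\infty$.

The stationary points of $\phi$ form a bounded set. Indeed, $\partial\phi/\partial x_1<0$ where $\omega(-x_1)>1$, and $\nabla\phi=\nabla W\ne0$ outside $[0,Z]^n\cup S_{-1}$. Take a closed ball containing all stationary points, and let $\alpha$ exceed the maximum of $\phi$ on it. On each component of the compact set $\{\phi\le\alpha\}$, the minimum of $\phi$ is attained at a stationary point. So each component meets the ball, and the set is connected.

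At a limit point $x_0$ of $(p_k)$ we have $\phi(x_0)=0$ and $\nabla\phi(x_0)=0$, whereas $\phi(p_0)=-1$. Hence the problem with $f_0=\phi$, $f_1=\phi-\alpha$ has all the properties common to (a) and (b).

*Step 4: Derivative estimates.* On $T_k$, $k\ge0$, we have $\nabla\phi=H(-ga\nabla\tau+a'\nabla q)$, the last term being zero on the axis. Differentiation along a radius of a normal disc gives $|\nabla\phi|\ge H|a'|/R$. Also $|\nabla q|\le c/\ell_k$, and $|\nabla\tau|$ is comparable to $1/\ell_k$. It follows that

$$H\,(g_k|a|+|a'|)\le c\ell_k|\nabla\phi|\quad\text{on }T_k. \tag{4.4}$$

By (4.3), the Hessian of $a(q)$ is at least $-cb/\ell_k^2$; near the axis this follows from smoothness and the positivity of $b$. The first and second derivatives of $H(\tau)$ are bounded by $cHg_k/\ell_k$ and $cHg_k^2/\ell_k^2$. The product rule and (4.4) give

$$\nabla^2\phi\ge-c\,(g_k/\ell_k)|\nabla\phi|\quad\text{on }T_k,\ k\ge0. \tag{4.5}$$

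We claim that at all other points

$$\nabla^2\phi\ge-c|\nabla\phi|. \tag{4.6}$$

Outside the tubes this follows from the convexity of $W$. On $T_{-1}$,

$$\nabla^2\phi\ge-cb\exp(-x_1),\qquad c|\nabla\phi|\ge\bigl(|a'|+|a+\omega(-x_1)|\bigr)\exp(-x_1).$$

So (4.6) holds where $a\ge0$, and also where $\omega(-x_1)\ge2$. The remaining points lie in the compact part of $T_{-1}$ on which $q\le1/4$, $a\le0$ and $\omega(-x_1)\le2$. There the only stationary point is given by $q=0$, $\omega(-x_1)=1$. At that point the Hessian is diagonal, with the positive entries $\omega'(-x_1)\exp(-x_1)$ and $2\delta^{-2}\exp(-x_1)$. Thus (4.6) holds near it, and by compactness on the rest.

*Step 5: Proof of (b).* Take $\lambda_j=1$ and

$$N_j=j+1+\#\{k\ge0:3^{-j-1}<\rho(2^{-k})\le3^{-j}\}.$$

Since $\sum\rho(2^{-k})^n<\infty$, (4.1) holds. If $k$ is counted in $N_j$, then $N_0+\dots+N_j\ge k+1$ by monotonicity. Hence $\ell_k\ge\rho(2^{-k})$.

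By (4.2), $|\nabla\phi|\le c2^{-k}$ on $T_k$ for $k\ge0$. Fix one $c$ that serves here and in (4.5) and (4.6), and put $f_0(x)=\phi(x/c)$, $f_1=f_0-\alpha$. This dilation preserves the properties obtained in Step 3. On $cT_k$, $k\geq0$, we have $|\nabla f_0|\le2^{-k}$, and so at nonstationary points

$$\nabla^2f_0\ge-|\nabla f_0|/\ell_k\ge-|\nabla f_0|/\rho(|\nabla f_0|).$$

Elsewhere $\nabla^2f_0\ge-|\nabla f_0|$, which suffices because $\rho\le1$. Every convex combination of $f_0,f_1$ differs from $f_0$ by a constant, so (b) is proved.

*Step 6: Proof of (a).* With $L_j,\Lambda_j$ as in (2.7), and $s$ as in Step 2, take

$$\lambda_j=1+\Lambda_j-\Lambda_0,\qquad N_j=j+1+\lceil L_{j+s+1}/\lambda_j\rceil.$$

Since $\Lambda_{j+s+1}\le c\lambda_j$ and $J<\infty$, (2.7) gives (4.1). We show that, for all sufficiently small $d=|x-u|>0$,

$$\phi(u)-\phi(x)\le cM(d)|\nabla\phi(u)|+c\varepsilon(d). \tag{4.7}$$

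Assume $d\le\theta$, and call $S_k$ *wide* if $\theta\ell_k\ge d$.

First let $x$ or $u$ belong to $S_{-1}\cup S_0$. By (∗), the ball of radius $2d$ about $u$ lies in $T_{-1}\cup T_0\cup T_1$, where $\nabla^2\phi\ge-c|\nabla\phi|$. For small $d$, Lemma 3.1 with $t\to0$ gives

$$\phi(u)-\phi(x)\le2d|\nabla\phi(u)|\le M(d)|\nabla\phi(u)|.$$

Next let $x$ or $u$ belong to a wide $S_k$ with $k\ge1$. By (∗), the segment joining them lies in $T_{k-1}\cup T_k\cup T_{k+1}$. On it $W=0$, $g\le g_k+4$, and $H$ varies by a factor of at most $\exp(g_k+1)$. With subscripts denoting the point of evaluation,

$$
\begin{aligned}
\phi(u)-\phi(x)&=(H_u-H_x)a_u+H_x(a_u-a_x)\\
&\le c\exp(g_k)\,H_u\,(g_k|a_u|+b_u)\,d/\ell_k&&\text{by (4.3) and }(*),\\
&\le c\exp(g_k)\,d\,|\nabla\phi(u)|&&\text{by (4.4).}
\end{aligned}
$$

This gives (4.7), because $\exp(g_k)\le cM(\ell_k)/\ell_k\le cM(d)/d$.

Finally, suppose that neither point belongs to a wide $S_k$. Choose $j$ with $3^{-j-1}<d/\theta\le3^{-j}$. All $N_j$ pieces with $\ell_k=3^{-j}$ are wide, and they precede every piece that is not wide. Hence

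$$|\psi(u)|+|\psi(x)|\le c\exp(-N_j\lambda_j)\le c\exp(-L_{j+s+1})\le c\varepsilon(d).$$

Since $u\notin S_{-1}$, one of $\nabla W(u)$ and $\nabla\psi(u)$ is zero. By convexity,

$$W(u)-W(x)\le d|\nabla W(u)|\le d|\nabla\phi(u)|.$$

This completes the proof of (4.7).

Now take $\eta=-cM(d)\nabla\phi(u)/|\nabla\phi(u)|$, or $\eta=0$ if $\nabla\phi(u)=0$. Then (1.4) holds for $f_0=\phi$ and $f_1=\phi-\alpha$ with $e=c\varepsilon(d)$. ∎

The topological assumptions in Theorem 2.2 are needed even when $\varepsilon=0$. On $E^2$ let $f_0=a(|x_2|)\exp(-x_1)$ and $f_1=-1$. By (4.3), $\nabla^2f_0\ge-c|\nabla f_0|$, so Lemma 3.1 gives (1.4) for close pairs with $e=0$ and $|\eta|\le2|x-u|$. The feasible set is connected but not compact, and the points with $|x_2|\ge1$ are non-optimal Kuhn–Tucker points.

On $C=\{x\in E^1:x^2>1/3\}$ the functions $f_0=x$ and $f_1=(x^2-1)^2-1/4$ are locally convex. Here $F$ is compact but disconnected, and $2^{-1/2}$ is a non-optimal Kuhn–Tucker point.

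## 5. DUALITY

The Wolfe dual of (1.1) is to maximize $f_0(u)+v\cdot f(u)$ subject to

$$u\in C,\qquad\nabla f_0(u)+\sum_{i=1}^m v_i\nabla f_i(u)=0,\qquad v\ge0. \tag{5.1}$$

Under a growth condition, the inexact local inequality gives duality as well, and it even implies the exact global inequality for another kernel.

**THEOREM 5.1.** *Let $C$ be connected, and let $\{x\in C:\max_{0\le i\le m}f_i(x)\le\alpha\}$ be compact for every $\alpha$. Suppose that for every open $U$ with compact closure in $C$ there is an admissible sequence such that (1.4) is solvable with $e=e_k$ and $|\eta|\le M_k$ whenever $x,u\in U$ and $|x-u|\le r_k$. Then (1.3) holds on $C\times C$ for some kernel. Moreover, if $x_0\in F$ and $v$ satisfy (1.2), then $x_0$ solves (1.1), $(x_0,v)$ solves the dual, and the two values agree.*

*Proof.* Let $u$ be stationary for a convex combination $\phi$ of $f_0,\dots,f_m$, and let $x\in C$. Join $u$ to $x$ by a path in $C$, and choose $\alpha$ exceeding all the $f_i$ on this path. The problem of minimizing $\phi$ subject to $f_i-\alpha\le0$, $i=0,\dots,m$, satisfies the hypothesis of Theorem 2.1. It has $u$ as a Kuhn–Tucker point with zero multipliers. Therefore $\phi(u)\le\phi(x)$.

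Thus $w\ge0$ and $\sum w_i\nabla f_i(u)=0$ imply $\sum w_i(f_i(x)-f_i(u))\ge0$. By Gale's theorem of the alternative, as in [1, 4], this is the condition for (1.3) to be solvable at $(x,u)$.

It also follows that, for $x\in F$ and $(u,v)$ satisfying (5.1),

$$f_0(u)+v\cdot f(u)\le f_0(x)+v\cdot f(x)\le f_0(x).$$

At a Kuhn–Tucker pair both ends equal $f_0(x_0)$, which proves the remaining assertions. ∎

## 6. FURTHER GENERALIZATION

The Mangasarian–Fromovitz qualification holds at $u\in F$ if no nontrivial nonnegative combination of the active constraint gradients vanishes. Under it, infeasible points can be removed from the hypotheses, and our condition becomes necessary too.

**THEOREM 6.1.** *Let $F$ be compact and connected, and let the Mangasarian–Fromovitz qualification hold at each of its points. Then every Kuhn–Tucker point is a global minimizer if and only if there is an admissible sequence such that (2.1) is solvable with $e=e_k$ and $|\eta|\le M_k$ whenever $x,u\in F$ and $|x-u|\le r_k$. Under the same assumptions, Theorem 2.2 holds with $F$ in place of $U$.*

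*Proof.* For sufficiency we need only recover (2.4). If $\delta$ is small enough, there is $\kappa>0$ such that, for all $x,u\in V$,

$$\kappa\operatorname{dist}(x,F)\le\sum_{i=1}^m f_i^+(x),\qquad\Bigl|\sum_{i=1}^m w_i\nabla f_i(u)\Bigr|\ge\kappa\sum_{i=1}^m w_i,$$

whenever $w\ge0$ is supported on $\{i:f_i(u)\ge0\}$. The first inequality is Robinson's error bound [18], valid near each point where the qualification holds, combined with the compactness of $F$. The second follows from the qualification by continuity and compactness.

Increase $\mu$ so that $\kappa\mu>t_1+\max_V|\nabla f_0|$. Then $\sigma>t_1\ge t_k$ on $V\setminus F$, so the point $u$ in (2.4) is feasible. Let $\hat x$ be a point of $F$ nearest to $x$. Then $|\hat x-u|\le2|x-u|\le r_k$, and

$$P(\hat x)=f_0(\hat x)\le f_0(x)+\operatorname{dist}(x,F)\max_V|\nabla f_0|\le P(x).$$

The calculation preceding (2.4), applied to the feasible pair $(\hat x,u)$, gives

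$$P(u)-P(x)\le P(u)-P(\hat x)\le Be_k.$$

This proves sufficiency. The deduction of Theorem 2.2 is unchanged.

Conversely, suppose that all Kuhn–Tucker points are global minimizers. Martin's theorem [5] states that (2.1) is then solvable with $e=0$ for all $x,u\in F$. A solution at one pair remains a solution, with any prescribed $e>0$, at all neighboring feasible pairs, because inactive constraints remain inactive. The covering argument after Theorem 2.1, applied to $F\times F$, now gives an admissible sequence with $r_k=1$. ∎

*Comment.* No sufficient condition can enlarge the class of problems described by Martin's equivalence. What Theorems 2.2 and 4.1 determine is how much of the invexity inequality must be verified to place a problem with a compact connected feasible set in that class. The answer depends on the dimension.
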